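# Minimax Regret for Byzantine-Robust Online Distributed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ agents that each play $K$ episodes of the same tabular Markov decision process and communicate with a central server, when up to $\alpha m$ of them are Byzantine. For $S$ states, $A$ actions and horizon $H$, the best previous regret bound known to us is $\tilde O((\sqrt m+\alpha m)H^2S\sqrt{AK})$, due to Chen, Zhang, Zhang, Wang and Zhu. We show that, for large $K$ and for $\alpha$ bounded away from $1/2$, the minimax regret is
$$\tilde\Theta\Big(\sqrt{H^3SAmK}+\alpha mH\sqrt{\tau K}\Big),\qquad \tau=\min\{SH,\sqrt{SAH}\}.$$
The price of Byzantine agents therefore grows only like the *fourth* root of $SA$. Reaching this rate requires giving different policies to different agents. When all agents must share a policy, the optimal regret is $\tilde\Theta((\sqrt m+\alpha m)\sqrt{H^3SAK})$, and we attain it in polynomial time.

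## 1 Introduction

Parallel agents speed up reinforcement learning (RL), but a server that pools their experience can be misled by the few that lie. Chen et al. (2022) formalized this problem for episodic tabular MDPs. For $\alpha\le\frac13(1-\frac1m)$, their algorithm Byzan-UCBVI guarantees that the good agents have total regret
$$\tilde O\big((\sqrt m+\alpha m)H^2S\sqrt{AK}\big).\tag{1}$$
Without corruption, (1) exceeds the optimal rate by a factor $\sqrt{SH}$. With corruption, no matching lower bound was known. One might guess that the right answer is the clean rate multiplied by $1+\alpha\sqrt m$, as in scalar mean estimation. This leads to our question:

> *How much regret must Byzantine agents cause, as a function of the size of the MDP?*

The guess turns out to be right for *homogeneous* protocols, in which all good agents run the same policy in each episode, and wrong in general. Our contributions are as follows.

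1. We give Trim-UCBVI, a homogeneous polynomial-time algorithm that improves both terms of (1) by $\sqrt{SH}$. It tolerates any fixed $\alpha<1/2$ (Theorem 5.1).
2. We give Committee-Elim, which assigns rarely visited parts of the MDP to random committees of agents. It improves the Byzantine term of (1) by a factor of at least $(S^3AH^3)^{1/4}$ (Theorem 6.1). This is our main result.
3. We prove lower bounds that match the leading terms of both algorithms up to logarithms (Theorem 7.1).

| Algorithm | Leading regret, up to logarithms | Synchronizations | Polynomial time |
|---|---|---|---|
| Byzan-UCBVI | $(\sqrt m+\alpha m)\sqrt{H^4S^2AK}$ | $O(mSAH\log K)$ | yes |
| Trim-UCBVI | $(\sqrt m+\alpha m)\sqrt{H^3SAK}$ | $O(SAH\log K)$ | yes |
| Committee-Elim | $\sqrt{H^3SAmK}+\alpha mH\sqrt{\tau K}$ | $O(\log K)$ | no |

## 2 Related Work

**Reinforcement learning:** The single-agent minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021). Trim-UCBVI borrows its paired upper and lower value functions from Zanette and Brunskill (2019) and Dann et al. (2019). Policy elimination guided by a crude model appears in Qiao et al. (2022) and Z. Zhang et al. (2022). Our value estimate is a correction of doubly robust type (Jiang and Li, 2016).

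**Distributed reinforcement learning:** Labbi et al. (2024) and H. Zhang et al. (2025) obtain near-optimal federated regret with little communication. Their agents are all honest.

**Robust statistics:** Yin et al. (2018) analyze trimmed means of batch averages. Lugosi and Mendelson (2021) and Oliveira and Resende (2023) show that trimming separates the complexity of a function class from the cost of contamination. Theorem 3.2 is a version of this principle, proved by a subset-sum argument in the spirit of Steinhardt et al. (2018). We select a crude model with the metric median described by Hsu and Sabato (2016).

**Byzantine-robust bandits and RL:** Chen et al. (2022) is the closest work, and we use its model. For linear bandits in dimension $D$, Mitra et al. (2022) prove a per-agent regret bound $\tilde O((\alpha+m^{-1/2})\sqrt{DK})$ and show that a term $\alpha\sqrt K$ is unavoidable. Maity and Mitra (2026a,b) study robust federated Q-learning with a generative model or fixed behavior policies. They prove upper and lower bounds on estimation error, and do not consider exploration or regret. Our attack builds on the classical mixture argument for Huber contamination (see Chen, Gao and Ren, 2018).

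**Design and committees:** Our design lemma applies the argument of Kiefer and Wolfowitz (1960) to pairs made of a state-action-step triple and a visitation level. Random committees are a standard device in Byzantine agreement (Bracha, 1987). The square-root threshold that produces $\tau$ resembles the one used to sketch valuation functions (Badanidiyuru et al., 2012).

## 3 Robust Estimation of Linear Functionals from Untruthful Batches

Both algorithms rely on one estimator. For a distribution $P$ and a function $f$, let $Pf$ and $\mathrm{sd}_P(f)$ be the mean and standard deviation of $f$, and let $\|f\|_P=(Pf^2)^{1/2}$.

**Definition 3.1 (Linear queries to batches).** Let $(P_x)_{x\in I}$ be finitely many distributions on a finite set $\mathcal Y$. There are $M$ batches, of which a fixed set of at most $b<M/2$ are bad. A good batch $j$ holds $n_x\ge1$ samples from each $P_x$, with empirical law $P_x^j$. All good samples are independent.

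A *query* consists of weights $v_x\ge0$ and functions $f_x:\mathcal Y\to[0,H]$. A good batch answers $Z_j=\sum_xv_xP^j_xf_x$. A bad batch answers arbitrarily.

Let $\mathrm{Trim}_b(Z_j)_j$ be the average of the answers after the $b$ largest and the $b$ smallest are deleted.

**Theorem 3.2.** Fix functions $g_x:\mathcal Y\to[0,H]$, $\delta\in(0,1)$ and $\lambda\ge\log(8|I|M|\mathcal Y|/\delta)$. With probability at least $1-\delta$, simultaneously for all queries and all bad answers,
$$\Big|\mathrm{Trim}_b(Z_j)_j-\sum_xv_xP_xf_x\Big|\le\frac{4M}{M-2b}\left(\sqrt{\frac\lambda M}\,\|a\|_1+\frac bM\sqrt\lambda\,\|a\|_2+|\mathcal Y|H\lambda\sum_x\frac{v_x}{n_x}\right),$$
where $a_x=v_x\sigma_x/\sqrt{n_x}$ and $\sigma_x=\mathrm{sd}_{P_x}(g_x)+\sqrt{|\mathcal Y|}\,\|f_x-g_x\|_{P_x}$.

**Remark 3.3 (Two useful features).** The corruption fraction multiplies only $\|a\|_2$, whereas estimating each coordinate separately would give $\|a\|_1$. Also, the estimator does not need to know $g$, so we may build $g$ from the optimal value function.

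## 4 Parallel MDP with Byzantine Agents

The MDP has state space $\mathcal S$ of size $S$, $A$ actions, horizon $H$, step-dependent transitions, random rewards in $[0,1]$ and a fixed initial state $s_1$. We write $V^\pi_h,Q_h^\pi,V_h^*,Q_h^*$ for the usual value functions, and $\mathrm{gap}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$.

**Definition 4.1 (Online RL with Byzantine agents; Chen et al., 2022).** An unknown set $\mathcal B\subset[m]$ of at most $\alpha m$ agents is fixed before learning starts, where $\alpha m$ is a known integer. Each agent $j\in\mathcal G=[m]\setminus\mathcal B$ follows the protocol and runs a policy $\pi_k^j$ on its own copy of the MDP in episode $k$. Agents communicate with the server between episodes. Messages from $\mathcal B$ are arbitrary and may depend on the MDP and the entire past, including the server's random draws. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\sum_{j\in\mathcal G}\mathrm{gap}(\pi_k^j).$$

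A *cell* is a triple $x=(s,a,h)$. There are $d=SAH$ cells, and $\mathcal X_h$ is the set of cells at step $h$. Let $q^\pi(x)$ be the probability that $\pi$ visits $x$.

Our agents replace each reward $r$ by a Bernoulli($r$) bit, which changes no value function. A visit to $x$ then yields an outcome $(r,s')\in\mathcal Y=\{0,1\}\times\mathcal S$, whose law we denote by $P_x$. A *model* is any family of such laws. For $x\in\mathcal X_h$, put
$$\phi_x^\pi(r,s')=r+V^\pi_{h+1}(s'),\qquad\phi_x^*(r,s')=r+V^*_{h+1}(s').$$
Every deterministic Markov policy $\pi$ satisfies
$$\sum_xq^\pi(x)\,\mathrm{sd}_{P_x}(\phi^\pi_x)^2\le H^2.\tag{2}$$
Indeed, the centered return is the sum of the martingale differences $r_h+V^\pi_{h+1}(s_{h+1})-V_h^\pi(s_h)$, so the left side is the variance of the return.

For the upper bounds, fix $\gamma\in(0,1]$ and assume $\alpha\le(1-\gamma)/2$. The notation $\lesssim$ hides constants that depend only on $\gamma$. For $\delta\in(0,1)$, set
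$$\iota=C_0\log(2SAHmK/\delta),\qquad\tau=\min\{SH,\sqrt d\},$$
where $C_0=C_0(\gamma)$ is sufficiently large compared with the hidden constants.

## 5 Byzantine-Robust Online RL with Homogeneous Policies

Trim-UCBVI keeps the architecture of Byzan-UCBVI: optimistic value iteration, rare synchronization, and a few scalars per cell from each agent. It replaces the covering argument by Theorem 3.2 and uses a variance-dependent bonus.

**Algorithm 1: Trim-UCBVI.** Let $\theta=\alpha+m^{-1/2}$. An agent announces its number of visits to a cell whenever that number reaches a power of two. Let $N(x)$ be the largest power of two $N\ge2\iota$ such that more than $m/2$ agents have announced at least $8N$ visits to $x$. If there is none, let $N(x)=0$.

At the start, and whenever some $N(x)$ changes, set $\overline V_{H+1}=\underline V_{H+1}=0$ and do the following for $h=H,\dots,1$.

1. The server broadcasts $\overline\phi=r+\overline V_{h+1}(s')$ and $\underline\phi=r+\underline V_{h+1}(s')$.
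2. For each $x\in\mathcal X_h$ with $N=N(x)>0$, agent $j$ forms the empirical law $P_x^j$ of its first $N$ outcomes at $x$. It sends $P_x^j\overline\phi$, $P_x^j\underline\phi$ and
$$\Gamma^j=\frac{\theta\iota}{\sqrt N}\,\mathrm{sd}_{P_x^j}(\overline\phi)+\frac{P_x^j(\overline\phi-\underline\phi)}H+\frac{SH^2\iota^2}N.$$
3. With $\Gamma$ a median of the $\Gamma^j$, the server sets
$$\overline Q(x)=\min\{H-h+1,\ \mathrm{Trim}_{\alpha m}(P_x^j\overline\phi)_j+\Gamma\},\qquad\underline Q(x)=\max\{0,\ \mathrm{Trim}_{\alpha m}(P_x^j\underline\phi)_j-\Gamma\}.$$
If $N(x)=0$, it sets $\overline Q(x)=H-h+1$ and $\underline Q(x)=0$.
4. Let $\pi_h(s)$ maximize $\overline Q(s,\cdot,h)$. Let $\overline V_h(s)$ and $\underline V_h(s)$ be the values of $\overline Q$ and $\underline Q$ at $(s,\pi_h(s),h)$.

All agents run the most recent $\pi$.

**Theorem 5.1 (Regret bound, homogeneous policies).** With probability at least $1-\delta$, Algorithm 1 satisfies
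$$\mathrm{Regret}(K)\lesssim\iota^{3/2}(\sqrt m+\alpha m)\sqrt{H^3SAK}+\iota^3mS^2AH^3.$$

**Remark 5.2 (Communication and switching cost).** Each $N(x)$ is nondecreasing. It is also at most $K$, because every majority contains a good agent. Hence there are at most $1+SAH\log_2K$ synchronizations and policy changes.

## 6 Byzantine-Robust Online RL with Random Committees

The bias that bad agents can cause at a cell is governed by the number of samples *per agent*. A homogeneous protocol spreads every agent over all $d$ cells. Committee-Elim instead lets agents specialize, and chooses the specialists at random so that about an $\alpha$ fraction of them, at most, are bad.

The cells of a policy are divided into frequent and rare ones. Frequent cells are estimated jointly, and after $n$ episodes they contribute squared bias about $H^2\alpha^2\tau/n$. Each rare cell is estimated by its own committee, and the rare cells contribute about $H^2\alpha^2/n$ times their number. The design keeps that number below roughly $\min\{SH,d/\tau\}$. Our choice of $\tau$ balances the two contributions.

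Write $\mathsf h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. For models $P'$ and $P''$, let $\mathsf h^\pi(P',P'')$ be the distance $\mathsf h$ between their trajectory laws under $\pi$.

**Algorithm 2: Committee-Elim.** Each phase has an active set $\Pi$ and a power of two $n$, and uses
$$\eta=\frac{SHd\,\iota^4}n,\qquad\rho=\frac{d/m+\alpha^2\tau}n,\qquad\epsilon=\iota^2H\sqrt\rho+\iota\sqrt S\,H^2\eta.$$
Initially $\Pi$ contains all deterministic Markov policies, and $n$ is the smallest power of two with $\eta\le1/4$. The algorithm stops after $K$ episodes. Missing or malformed reports, and undefined quantities, are replaced by arbitrary valid defaults.

1. **Pilot.** Each agent works alone for episodes $t=1,\dots,n$.
   - Let $N_t(x)$ count its earlier visits to $x$ in this stage. If $N_t(x)>0$, let $\bar N_t(x)$ be the largest power of two not exceeding it.
   - Let $\mathcal M_t$ be the set of models whose law at each visited $x$ is within $\mathsf h^2$-distance $2S\iota/\bar N_t(x)$ of the empirical law of the first $\bar N_t(x)$ outcomes.
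   - The agent runs a policy $\pi_t\in\Pi$ attaining $D_t=\max_{\pi\in\Pi}\max_{P',P''\in\mathcal M_t}\mathsf h^\pi(P',P'')$.

   The agent then reports a member of $\mathcal M_t$, for a $t$ minimizing $D_t$. The server picks a reported model $\hat P$ that lies within $\frac23\sqrt\eta$ of more than half of the reports, in the pseudometric $\max_{\pi\in\Pi}\mathsf h^\pi$. The quantities $\hat q^\pi,\hat V^\pi,\hat\phi^\pi$ are computed in $\hat P$.

2. **Design.** Let $\mathcal X(\pi)=\{x:\hat q^\pi(x)\ge4\eta\}$. For $x\in\mathcal X(\pi)$, define the *item* $e^\pi(x)=(x,z)$, where $z\in\{1,\frac12,\frac14,\dots\}$ satisfies $z\le\hat q^\pi(x)<2z$. Let $E(\pi)$ be the set of items of $\pi$, and $E=\bigcup_{\pi\in\Pi}E(\pi)$.

   Choose a distribution $\nu$ on $\Pi$, with at most $|E|+1$ support points, that maximizes
   $$\sum_{e\in E}\log p(e),\qquad p(e)=\nu\{\pi:e\in E(\pi)\}.$$
   An item $e$ is *rare* if $p(e)<1/\tau$, and *frequent* otherwise. Split $\mathcal X(\pi)$ accordingly into $\mathcal X_{\rm rare}(\pi)$ and $\mathcal X_{\rm freq}(\pi)$.

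3. **Shared stage.** Every agent runs each $\pi$ for $\lceil n\nu(\pi)\rceil$ episodes. For each cell $x$ that occurs in $E$, agent $j$ reports the empirical law $P_x^j$ of its first $n_x$ outcomes at $x$ in this stage, where
$$n_x=\max_{z:(x,z)\in E}\lceil nz\,p(x,z)/8\rceil.$$

4. **Committee stage.** For rare $e$, let $R_e\in\{1,2,4,\dots\}$ be minimal with $\mu_e:=mR_ep(e)\ge256\iota/\gamma^2$. For each distinct value $R$ among the $R_e$, every agent is given $R$ *slots* of $n/R$ episodes each. The server draws one policy from $\nu$ for each slot, independently.

   The committee $\mathcal C_e$ of $e=(x,z)$ consists of the slots at scale $R_e$ whose policy has item $e$. Each slot $i\in\mathcal C_e$ reports the empirical law $P_e^i$ of its first $n_e=\lceil nz/(8R_e)\rceil$ outcomes at $x$. Set $b_e=\lfloor\alpha\mu_e+2\sqrt{\mu_e\iota}\rfloor$.

5. **Elimination.** For $\pi\in\Pi$, writing $e=e^\pi(x)$ in the last sum, compute
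$$\begin{aligned}\hat J(\pi)={}&\hat V_1^\pi(s_1)-\sum_{x\in\mathcal X(\pi)}\hat q^\pi(x)\hat P_x\hat\phi_x^\pi+\mathrm{Trim}_{\alpha m}\Big(\sum_{x\in\mathcal X_{\rm freq}(\pi)}\hat q^\pi(x)P_x^j\hat\phi_x^\pi\Big)_{j\in[m]}\\&+\sum_{x\in\mathcal X_{\rm rare}(\pi)}\mathrm{Trim}_{b_e}\big(\hat q^\pi(x)P_e^i\hat\phi_x^\pi\big)_{i\in\mathcal C_e}.\end{aligned}$$
Keep the policies with $\hat J(\pi)\ge\max_{\pi'\in\Pi}\hat J(\pi')-2\epsilon$. Double $n$ and start a new phase.

**Theorem 6.1 (Regret bound).** With probability at least $1-\delta$, Algorithm 2 satisfies
$$\mathrm{Regret}(K)\lesssim\iota^3\Big(\sqrt{H^3SAmK}+\alpha mH\sqrt{\tau K}\Big)+\iota^7mS^{5/2}AH^4.$$

**Remark 6.2 (Reading the bound).** The Byzantine term is at most $\alpha m(H^5SA)^{1/4}\sqrt K$. The clean term dominates it whenever $\alpha\le(SAH)^{1/4}/\sqrt m$, compared with $\alpha\le1/\sqrt m$ in (1). In particular, if $m\le\sqrt{SAH}$, even 49% of the agents can be Byzantine without changing the leading order of the regret.

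**Remark 6.3 (Communication cost).** There are $O(\log K)$ phases, each with two exchanges between the server and the agents.

**Remark 6.4 (Limitations).** Algorithm 2 enumerates policies, so it is not computationally efficient. The additive terms in Theorems 5.1 and 6.1 are larger than the $\tilde O(mSAH^2)$ term in the proof of (1). They are of lower order once $K\ge mS^3AH^3$ and $K\ge mS^4AH^5$, respectively.

## 7 Impossibility Results

**Theorem 7.1 (Lower bounds).** Let $S\ge16$, $A\ge2$, $H\ge3\log_2S$, $\alpha<1/2$ and $K\ge d\log(64md)$. There is an absolute constant $c>0$ with the following properties.

(a) For every protocol there are an MDP and an attack such that
$$\mathbb E\,\mathrm{Regret}(K)\ge c\left(\sqrt{H^3SAmK}+\frac{\alpha mH\sqrt{\tau K}}{\log(64m)}\right).$$

(b) For every homogeneous protocol there are an MDP and an attack such that
$$\mathbb E\,\mathrm{Regret}(K)\ge c\left(\sqrt m+\frac{\alpha m}{\sqrt{\log(64m)}}\right)\sqrt{H^3SAK}.$$

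**Remark 7.2 (Optimality).** Take $\delta=1/(mK)$ in Theorems 5.1 and 6.1. Under the assumptions of Theorem 7.1, and for $K\ge mS^4AH^5$, this gives the two minimax rates stated in the abstract. Homogeneous execution, which Byzan-UCBVI uses, necessarily loses a factor $\tilde\Omega((SAH)^{1/4})$ in the Byzantine term.

## 8 Conclusion

We determined the minimax regret of Byzantine-robust online tabular RL for large $K$, up to logarithms, both for general protocols and for homogeneous ones. We leave three questions open. (1) Can the general rate be attained in polynomial time? (2) What is the optimal additive term? (3) What is the optimal rate offline, where the server cannot choose who collects which data?

---

## A Proof of Theorem 3.2

We reduce the error to sums of clean terms over subsets of batches, and then control all these sums at once.

**Reduction to clean sums.** Give each bad batch independent clean samples, used only in the analysis. Let $\xi_j$ be the clean answer of batch $j$ minus $\sum_xv_xP_xf_x$. The centered observed answers differ from $(\xi_j)$ in at most $b$ places. For $b<i\le M-b$, their $i$-th order statistic therefore lies between $\xi_{(i-b)}$ and $\xi_{(i+b)}$. Summing over $i$ gives
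$$(M-2b)\,|\text{error}|\le\Big|\sum_{j\in[M]}\xi_j\Big|+\max_{|T|=2b}\Big|\sum_{j\in T}\xi_j\Big|.\tag{3}$$

**One subset.** For nonempty $T\subseteq[M]$, let $P_x^T$ be the empirical law of its $N=|T|n_x$ clean samples at $x$. Let $\Lambda_{T,x}$ be the least $t\ge0$ such that
$$|(P_x^T-P_x)g_x|\le\mathrm{sd}_{P_x}(g_x)\sqrt{\tfrac{2t}N}+\tfrac{Ht}N,\qquad|P_x^T(y)-P_x(y)|\le\sqrt{\tfrac{2P_x(y)t}N}+\tfrac tN\quad\text{for all }y.$$
Bernstein's inequality gives $\Pr(\Lambda_{T,x}>t)\le4|\mathcal Y|e^{-t}$.

Write $f_x=g_x+(f_x-g_x)$ and use $\sum_y\sqrt{P_x(y)}\,|f_x-g_x|(y)\le\sqrt{|\mathcal Y|}\,\|f_x-g_x\|_{P_x}$. For every query we obtain
$$\Big|\sum_{j\in T}\xi_j\Big|\le\sum_x\Big(a_x\sqrt{2|T|\Lambda_{T,x}}+2|\mathcal Y|H\frac{v_x}{n_x}\Lambda_{T,x}\Big).\tag{4}$$

**All subsets.** Let $u_{T,x}=(\Lambda_{T,x}-\lambda)_+$. For $t\ge0$ we have $\Pr(u_{T,x}>t)\le\frac\delta{2|I|}e^{-t}$. In particular, with probability at least $1-\delta/2$, $u_{[M],x}=0$ for all $x$.

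The same tail bound gives $\mathbb Ee^{u_{T,x}/2}\le1+\frac\delta{2|I|}$. For fixed $T$ these variables are independent over $x$, so $\Pr(\sum_xu_{T,x}>4b\lambda)\le2e^{-2b\lambda}$. If $b\ge1$, a union bound shows that $\sum_xu_{T,x}\le4b\lambda$ for all $|T|=2b$, except with probability $2(Me^{-\lambda})^{2b}\le\delta/2$. If $b=0$, the second term of (3) vanishes.

Put $L=|\mathcal Y|H\lambda\sum_xv_x/n_x$. On these events, (4) bounds the first term of (3) by $\sqrt{2M\lambda}\,\|a\|_1+2L$. By (4) and Cauchy–Schwarz, the second term is at most
$$\sqrt{4b\lambda}\,\|a\|_1+4b\sqrt\lambda\,\|a\|_2+(2+8b)L.$$
Adding the two bounds and using $2b+1\le M$ proves the theorem. ∎

## B Proof of Theorem 5.1

**Conventions for Appendices B and C.** For each good agent and cell, we draw an i.i.d. list of outcomes in advance, and the $i$-th visit reveals the $i$-th entry. In Appendix C there are fresh lists for each stage and slot. This does not change the law of the process, and it lets us apply concentration bounds to prefixes of fixed length.

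"W.h.p." means with failure probability at most a fixed polynomial in $SAHmK$ times $e^{-\iota}$. We use polynomially many such events, so for large $C_0$ they all hold with probability at least $1-\delta$.

We work on the following events:

- Theorem 3.2, with $I=\{x\}$, $g_x=\phi_x^*$ and $\lambda=\iota$, for each cell and each prefix length $N\le K$;
- Lemma E.2(d) for each such prefix of each good agent;
- Lemma E.1, with $u=\iota$, for the visits of each good agent to each cell.

**Counts.** Let $\pi_k$ be the policy in episode $k$, and let $W_k(x)=\sum_{k'<k}q^{\pi_{k'}}(x)$. Before episode $k$, every good agent's count at $x$ lies in $[W_k/2-\iota,\ 2W_k+\iota]$.

Suppose $N=N(x)>0$. Some good agent has at least $8N$ visits, so every good agent has at least $2N-\frac54\iota\ge N$ visits. Step 2 is therefore well defined. The good agents form a majority, so one of them has fewer than $16N$ visits, and hence $W_k\le33N$. If $N(x)=0$, some good agent has fewer than $32\iota$ visits, and hence $W_k\le66\iota$. In summary,
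$$1+W_k(x)\lesssim N(x)\ \text{ if }N(x)>0,\qquad1+W_k(x)\lesssim\iota\ \text{ if }N(x)=0.\tag{5}$$

**Valid bonus.** We show by backward induction that $0\le\underline V_h\le V_h^\pi\le V_h^*\le\overline V_h\le H-h+1$. Assume this at step $h+1$, and fix $x\in\mathcal X_h$ with $N=N(x)>0$. Put
$$w=P_x(\overline\phi-\underline\phi),\qquad\Gamma^\circ=\frac{\theta\iota}{\sqrt N}\mathrm{sd}_{P_x}(\overline\phi)+\frac wH+\frac{SH^2\iota^2}N.$$
Any two of the functions $\underline\phi\le\phi_x^\pi\le\phi_x^*\le\overline\phi$ are within $\sqrt{Hw}$ in the norm $\|\cdot\|_{P_x}$. By Theorem 3.2, each of the two trimmed means has error
$$\lesssim\theta\sqrt{\iota/N}\,\big(\mathrm{sd}_{P_x}(\overline\phi)+\sqrt{SHw}\big)+SH\iota/N.$$
For any constant $C$ we have $C\sqrt{SHw\iota/N}\le\frac w{2H}+\frac{C^2SH^2\iota}{2N}$. So for large $C_0$ the error is at most $\Gamma^\circ/2$.

For good $j$ we have $\mathsf h^2(P_x^j,P_x)\le2S\iota/N$. Lemma E.2(a) then gives
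$$|\mathrm{sd}_{P_x^j}(\overline\phi)-\mathrm{sd}_{P_x}(\overline\phi)|\le H\sqrt{\tfrac{2S\iota}N},\qquad\tfrac w2-\tfrac{2SH\iota}N\le P_x^j(\overline\phi-\underline\phi)\le2w+\tfrac{4SH\iota}N.$$
Thus $\Gamma^j\in[\Gamma^\circ/2,\,2\Gamma^\circ]$ for all good $j$, and the median $\Gamma$ lies in the same interval. It follows that $\overline Q(x)\ge Q_h^*(s,a)$ and $\underline Q(x)\le Q_h^\pi(s,a)$. Both inequalities are trivial when $N(x)=0$. This completes the induction.

**Regret decomposition.** When $N>0$, the bounds above give $\overline Q(x)-\underline Q(x)\le w+5\Gamma^\circ$. We also have $\mathrm{sd}_{P_x}(\overline\phi)\le\mathrm{sd}_{P_x}(\phi^\pi_x)+\sqrt{Hw}$ and $\theta\iota\sqrt{Hw/N}\le w/H+H^2\iota^2/N$. Therefore
$$\overline Q(x)-\underline Q(x)\le\Big(1+\frac{10}H\Big)w+\frac{5\theta\iota}{\sqrt N}\mathrm{sd}_{P_x}(\phi_x^\pi)+\frac{10SH^2\iota^2}N.$$
When $N=0$, the left side is at most $H$.

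Since $w$ is the mean of $\overline V_{h+1}-\underline V_{h+1}$ at the next state, we can unroll this recursion along $\pi_k$. Using $(1+10/H)^H\le e^{10}$ and (5),
$$\mathrm{gap}(\pi_k)\le(\overline V_1-\underline V_1)(s_1)\lesssim\sum_xq^{\pi_k}(x)\left(\frac{\theta\iota\,\mathrm{sd}_{P_x}(\phi_x^{\pi_k})}{\sqrt{1+W_k(x)}}+\frac{SH^2\iota^2}{1+W_k(x)}\right).$$
For each $x$ we have $\sum_kq^{\pi_k}(x)/(1+W_k(x))\le2\log(1+K)\le\iota$. Cauchy–Schwarz and (2) now give
$$\sum_k\mathrm{gap}(\pi_k)\lesssim\theta\iota\sqrt{KH^2\cdot d\iota}+SH^2d\iota^3.$$
Multiplying by $m$ finishes the proof. ∎

## C Proof of Theorem 6.1

We state four lemmas about a single phase, deduce the theorem, and then prove the lemmas. Probabilities in each stage are conditional on the history before that stage. A phase that gets past its pilot has $n\le K$.

**Lemma C.1 (Pilot).** In a completed phase, w.h.p. $\mathsf h^\pi(P,\hat P)^2\le\eta$ for all $\pi\in\Pi$.

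**Lemma C.2 (Design).** The design $\nu$ exists, and every $\pi\in\Pi$ satisfies
$$\sum_{e\in E(\pi)}\frac1{p(e)}\le d\iota,\qquad|\mathcal X_{\rm rare}(\pi)|\le\tau\iota.$$
Every phase lasts at most $4\iota n$ episodes.

**Lemma C.3 (Enough clean data).** In a completed phase, w.h.p. all good agents and their slots collect the outcomes required in Steps 3 and 4. Moreover, each committee has at most $b_e$ bad slots and satisfies $\mu_e/2\le|\mathcal C_e|\le2\mu_e$ and $|\mathcal C_e|-2b_e\ge\gamma\mu_e/2$.

**Lemma C.4 (Accuracy).** In a completed phase, w.h.p. $|\hat J(\pi)-V_1^\pi(s_1)|\le\frac12\mathrm{gap}(\pi)+\epsilon$ for all $\pi\in\Pi$.

*Proof of Theorem 6.1.* Write $V^*=V_1^*(s_1)$, and suppose an optimal policy $\pi^*$ is active. By Lemma C.4, $\hat J(\pi^*)\ge V^*-\epsilon$, while every active $\pi$ satisfies $\hat J(\pi)\le V^*-\frac12\mathrm{gap}(\pi)+\epsilon$. So $\pi^*$ survives. Every survivor has $\hat J(\pi)\ge V^*-3\epsilon$, and hence $\mathrm{gap}(\pi)\le8\epsilon$. By induction this holds in all completed phases.

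Good agents run only active policies. The first phase therefore costs at most $4\iota nmH\lesssim\iota^5mSH^2d$. The phase that follows a completed phase with parameters $(n,\epsilon)$ costs at most
$$m\cdot8\iota n\cdot8\epsilon\lesssim\iota^3mH\sqrt{n(d/m+\alpha^2\tau)}+\iota^6mS^{3/2}H^3d.$$
Summing over the at most $\iota$ powers of two $n\le K$ proves the theorem. ∎

### C.1 Proof of Lemma C.1

Fix a good agent. By Lemma E.2(d), w.h.p. $P\in\mathcal M_t$ for all $t$. Since $N_t+1\le2\bar N_t$ at visited cells, every $P'\in\mathcal M_t$ satisfies $\mathsf h^2(P_x,P_x')\le16S\iota/(N_t(x)+1)$. This also holds at unvisited cells, because $\mathsf h^2\le2$. The triangle inequality and Lemma E.2(c) give
$$D_t^2\le64SH\iota\sum_x\frac{q^{\pi_t}(x)}{N_t(x)+1}.$$

The last sum is the conditional mean of $Y_t=\sum_h1/(N_t(x_{t,h})+1)\in[0,H]$, where $x_{t,h}$ is the cell visited at step $h$. Deterministically, $\sum_tY_t\le d(1+\log n)\le d\iota$. By Lemma E.1 applied to $Y_t/H$, w.h.p. the conditional means sum to at most $2d\iota+2H\iota\le4d\iota$. Thus
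$$\min_tD_t^2\le256SHd\iota^2/n\le\eta/9.$$

Every good report is therefore within $\sqrt\eta/3$ of $P$, and so passes the server's test. Any report that passes the test is within $\frac23\sqrt\eta$ of some good report, and hence within $\sqrt\eta$ of $P$. ∎

We record a consequence. Put $\mathsf h_x=\mathsf h(P_x,\hat P_x)$. By data processing and Lemma E.2(b), for every $\pi\in\Pi$ and every $h$,
$$\sum_{x\in\mathcal X_h}\big(\sqrt{q^\pi(x)}-\sqrt{\hat q^\pi(x)}\big)^2\le\eta,\qquad\sum_{x\in\mathcal X_h}q^\pi(x)\mathsf h_x^2\le4\eta,\qquad\sum_{x\in\mathcal X_h}\hat q^\pi(x)\mathsf h_x^2\le4\eta.\tag{6}$$
The first inequality implies
$$q^\pi(x)\ge\hat q^\pi(x)/4\qquad\text{for }x\in\mathcal X(\pi).\tag{7}$$

### C.2 Proof of Lemma C.2

Every item $(x,z)$ has $z>2\eta\ge1/n$, so $|E|\le d(1+\log_2n)\le d\iota$.

The achievable vectors $(p(e))_{e\in E}$ form the convex hull of the indicators $\mathbf 1_{E(\pi)}$. This hull contains a strictly positive vector, so a strictly positive maximizer $p$ exists. By Carathéodory's theorem it is a mixture of at most $|E|+1$ policies.

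At the maximizer, the derivative in the direction $\mathbf 1_{E(\pi)}-p$ is nonpositive. This says that $\sum_{e\in E(\pi)}1/p(e)\le|E|\le d\iota$. Hence $\pi$ has at most $d\iota/\tau$ rare items. Being deterministic, it also has at most $SH$ items in total. Whichever value $\tau$ takes, $|\mathcal X_{\rm rare}(\pi)|\le\tau\iota$.

In particular $p(e)\ge1/(d\iota)$ for all $e\in E$. By minimality of $R_e$,
$$R_e\le1+\frac{512\iota}{\gamma^2mp(e)}\lesssim\frac\iota{p(e)}\le d\iota^2.\tag{8}$$
Since $n\ge4d\iota^4$, we have $R_e\le n$. So $R_e$ divides $n$, and there are at most $\iota$ scales. The three stages last at most $n$, $n+|E|+1\le2n$ and $\iota n$ episodes. ∎

### C.3 Proof of Lemma C.3

Let $e=(x,z)\in E$, so that $nz\ge2d\iota^4$. By (7), any policy with item $e$ visits $x$ with probability at least $z/4$.

In the shared stage, a good agent's number of visits to $x$ has mean at least $nzp(e)/4\ge8\iota$. In a good slot of $\mathcal C_e$, the mean is at least $nz/(4R_e)\ge8\iota$, by (8). Given the assigned policies, each count is a sum of independent indicators. By the Chernoff bound, it falls below half its mean with probability at most $e^{-\iota}$. This proves the first claim.

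The set $\mathcal B$ is fixed before the server draws the policies. So $|\mathcal C_e|$ is binomial with mean $\mu_e$, and the number of bad slots in $\mathcal C_e$ is binomial with mean at most $\alpha\mu_e$. By Bernstein's inequality, w.h.p. each is within
$$\sqrt{2\mu_e\iota}+\iota\le2\sqrt{\mu_e\iota}\le\gamma\mu_e/8$$
of its mean. This gives the bounds on the number of bad slots and on $|\mathcal C_e|$. Finally, $|\mathcal C_e|-2b_e\ge(1-2\alpha)\mu_e-6\sqrt{\mu_e\iota}\ge\gamma\mu_e/2$. ∎

### C.4 Proof of Lemma C.4

We apply Theorem 3.2 with $g_x=\phi_x^*$ and $\lambda=\iota$. We apply it once to the shared stage, with agents as batches. We also apply it once to each committee, conditionally on the server's draws, with slots as batches. Each application covers all queries, so no union bound over policies is needed.

Work on these events and on those of Lemmas C.1 and C.3. Fix $\pi\in\Pi$. Write $q,\hat q,\hat\phi$ for $q^\pi,\hat q^\pi,\hat\phi^\pi$, and put $p_x=p(e^\pi(x))$.

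**Bias.** If every trimmed mean were exact, $\hat J(\pi)$ would equal
$$J^\circ=\hat V_1^\pi(s_1)+\sum_{x\in\mathcal X(\pi)}\hat q(x)(P_x-\hat P_x)\hat\phi_x.$$
Telescoping along a trajectory gives $V_1^\pi(s_1)=\hat V_1^\pi(s_1)+\sum_xq(x)(P_x-\hat P_x)\hat\phi_x$. By Lemma E.2(a),
$$|J^\circ-V_1^\pi(s_1)|\le H\sum_x|q(x)-\hat q(x)|\,\mathsf h_x+H\sum_{x\notin\mathcal X(\pi)}\hat q(x)\mathsf h_x.$$

Consider one step $h$. Write $|q-\hat q|=|\sqrt q-\sqrt{\hat q}|(\sqrt q+\sqrt{\hat q})$. By Cauchy–Schwarz and (6), this step contributes at most $4\eta$ to the first sum. At most $S$ cells of the step have $\hat q>0$, so it contributes at most $\sqrt{4S\eta}\sqrt{4\eta}$ to the second sum. Hence
$$|J^\circ-V_1^\pi(s_1)|\le8\sqrt S\,H^2\eta.\tag{9}$$

**Variance.** Let $\sigma_x$ be as in Theorem 3.2 with $f_x=\hat\phi_x$, and let $\Sigma^2=\sum_{x\in\mathcal X(\pi)}\hat q(x)\sigma_x^2$. By (7) and the triangle inequality,
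$$\Sigma^2\lesssim\sum_xq(x)\Big(\mathrm{sd}_{P_x}(\phi_x^\pi)^2+S\|\phi_x^*-\phi_x^\pi\|_{P_x}^2+S\|\hat\phi_x-\phi_x^\pi\|_{P_x}^2\Big).$$
We bound the three parts in turn.

- The first is at most $H^2$, by (2).
- Following $\pi$ through step $h$ and acting optimally afterwards has value at most $V_1^*(s_1)$. So $\mathbb E^\pi(V_{h+1}^*-V_{h+1}^\pi)(s_{h+1})\le\mathrm{gap}(\pi)$. The integrand lies in $[0,H]$, so each step contributes at most $SH\,\mathrm{gap}(\pi)$ to the second part.
- Apply Lemma E.2(b) to $s_{h+1}$ and the rest of the trajectory, and then Lemma E.2(a) to the remaining return. This gives $\mathbb E^\pi(\hat V_{h+1}^\pi-V_{h+1}^\pi)^2(s_{h+1})\le4H^2\eta$. So each step contributes at most $4SH^2\eta$ to the third part.

Therefore
$$\Sigma^2\lesssim H^2+SH^2\,\mathrm{gap}(\pi)+SH^3\eta.\tag{10}$$

**Frequent cells.** Take $v_x=\hat q(x)$ on $\mathcal X_{\rm freq}(\pi)$ and $v_x=0$ elsewhere. On these cells $\hat q(x)/n_x\le16/(np_x)$ and $1/p_x\le\tau$. By Cauchy–Schwarz and Lemma C.2,
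$$\|a\|_1\le4\Sigma\sqrt{d\iota/n},\qquad\|a\|_2\le4\Sigma\sqrt{\tau/n},\qquad\sum_x\frac{v_x}{n_x}\le\frac{16d\iota}n.$$
By Theorem 3.2, the error of the shared trimmed mean is
$$\lesssim\Sigma\left(\iota\sqrt{\frac d{mn}}+\alpha\sqrt{\frac{\tau\iota}n}\right)+\frac{SHd\iota^2}n\lesssim\iota\Sigma\sqrt\rho+\eta.\tag{11}$$

**Rare cells.** Let $x\in\mathcal X_{\rm rare}(\pi)$ and $e=e^\pi(x)$. Then $\hat q(x)/n_e\le16R_e/n$. By Theorem 3.2 and Lemma C.3, the committee's error is
$$\lesssim\sqrt{\hat q(x)}\,\sigma_x\sqrt{\frac{\iota R_e}n}\left(\alpha+\sqrt{\frac\iota{\mu_e}}\right)+\frac{SH\iota R_e}n.$$
By (8) and the identity $R_e/\mu_e=1/(mp_x)$, we have $R_e(\alpha^2+\iota/\mu_e)\lesssim\alpha^2+\iota/(mp_x)$ and $R_e\lesssim\iota/p_x$. We sum over the rare cells using Cauchy–Schwarz and both bounds of Lemma C.2. The total error is
$$\lesssim\Sigma\sqrt{\frac\iota n}\sqrt{\alpha^2\tau\iota+\frac{d\iota^2}m}+\frac{SHd\iota^3}n\le\iota^{3/2}\Sigma\sqrt\rho+\eta.\tag{12}$$

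**Combining the bounds.** By (9)–(12),
$$|\hat J(\pi)-V_1^\pi(s_1)|\lesssim\iota^{3/2}\sqrt\rho\,\Big(H+H\sqrt{S\,\mathrm{gap}(\pi)}+\sqrt{SH^3\eta}\Big)+\sqrt S\,H^2\eta.$$
Since $\rho\le2d/n$, we have $SH^2\iota^3\rho\le2H\eta$. The AM–GM inequality now gives, for some $C=C(\gamma)$,
$$|\hat J(\pi)-V_1^\pi(s_1)|\le\tfrac12\mathrm{gap}(\pi)+C\big(\iota^{3/2}H\sqrt\rho+\sqrt S\,H^2\eta\big).$$
For large $C_0$, the last term is at most $\epsilon$. ∎

## D Proof of Theorem 7.1

We embed a contextual bandit in the MDP. We then show that bad agents can hide any advantage that no single agent samples often. Constants in this appendix are absolute, and $\ell=\log(64m)$. It suffices to prove each term of the lower bounds separately.

### D.1 The hard instances

We extend the tree construction of Domingues et al. (2021) with random contexts. Let $U$ and $T$ be the largest powers of two with $U\le S/4$ and $T\le H/3$. Put
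$$d_0=UT(A-1),\qquad H'=H-\log_2U-T.$$
Then $\max\{16,d/96\}\le d_0\le d$ and $H'\ge H/3$. Given a power of two $G\le UT$, let $G_1=\min\{G,U\}$ and $G_2=G/G_1$.

The states are *win*, *lose*, and an *asleep* and an *awake* copy of each of $U$ addresses. Any further states are unreachable. An episode has three parts.

1. The first $\log_2U$ steps write an address bit by bit, with the current prefix stored in the state. The first $\log_2G_1$ bits are fair coins. The learner's actions choose the other bits.
2. The next $T$ steps form $G_2$ equal blocks. An asleep state ignores actions, and wakes at the start of block $i$ with probability $1/(G_2-i+1)$. The waking block is thus uniform. In an awake state, action 1 waits, and any other action *pulls the arm* (address, step, action). A pull leads to *win* or *lose*. Waiting at the last step of the block leads to each of them with probability $1/2$.
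3. The states *win* and *lose* are absorbing. The reward is 1 in *win* during the last $H'$ steps, and 0 otherwise.

The *context* consists of the coin bits and the waking block. It is uniform on $G$ values under every policy, and each context has its own $B=d_0/G$ arms.

A vector $\vartheta\in[B]^G$ names one *special* arm in each context. Special arms win with probability $\frac12+\Delta$, and all other arms with probability $\frac12$. Since $G_2=1$ or $G_1=U$, the context is known before the learner makes any choice that matters. Hence some Markov policy always pulls a special arm. If $X_j$ is the number of special pulls of agent $j$, then
$$\mathbb E\,\mathrm{Regret}(K)=H'\Delta\;\mathbb E\sum_{j\in\mathcal G}(K-X_j).\tag{13}$$

We draw $\vartheta$ uniformly. The *null run* is the run with $\Delta=0$ and no bad agents. Its trajectories are independent of $\vartheta$, so in it $\mathbb E\sum_jX_j\le mK/B$.

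### D.2 The clean term

Take $G=1$, no bad agents, and $\Delta=\frac14\sqrt{d_0/(mK)}\le\frac14$. Each special pull contributes at most $4\Delta^2$ to the KL divergence from the null run to the true run. By Pinsker's and Jensen's inequalities, the expected fraction of episodes with a special pull, averaged over $\vartheta$, is at most
$$\frac1{d_0}+\sqrt{\frac{2mK\Delta^2}{d_0}}<\frac12.$$
By (13), some $\vartheta$ has expected regret at least $H'\Delta mK/2\gtrsim\sqrt{H^3SAmK}$.

### D.3 The attack

**Lemma D.1 (Hiding the special arms).** Let $\alpha>0$ and $B\ge4$, and let $N\ge1$ be an integer. Suppose that $\Pr(\max_jX_j>N)\le1/32$ in the null run. Then for some $\Delta$, some $\vartheta$ and some attack,
$$\mathbb E\,\mathrm{Regret}(K)\gtrsim\frac{\alpha mHK}{\sqrt{N\ell}}.$$

*Proof.* Let $\beta=\alpha/32$ and $\Delta=\beta/\sqrt{32N\ell}$. For each agent, draw in advance the list $\zeta\in\{\pm1\}^N$ of results of its first $N$ special pulls. Let $F_\Delta$ and $F_0$ be the laws of this list in the true MDP and in the null run.

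We have $F_\Delta/F_0\le\exp(2\Delta\sum_i\zeta_i)$. So $(1-\beta)F_\Delta\le F_0$ unless $2\Delta\sum_i\zeta_i>\beta$. Under $F_\Delta$, the variable $2\Delta\sum_i\zeta_i$ has mean $4\Delta^2N\le\beta/2$. By Hoeffding's inequality, it exceeds $\beta$ with probability at most $\exp(-\beta^2/(32\Delta^2N))=e^{-\ell}$.

The measure $(F_0-(1-\beta)F_\Delta)_+$ has mass at least $\beta$. Let $F'$ be its normalization. Then
$$(1-\beta)F_\Delta+\beta F'\le\max\{F_0,\ (1-\beta)F_\Delta\},$$
so this mixture is within total variation distance $e^{-\ell}$ of $F_0$.

Before learning starts, mark each agent independently with probability $\beta$. If at most $\alpha m$ agents are marked, they form $\mathcal B$. Otherwise $\mathcal B=\emptyset$; by Markov's inequality this has probability at most $1/32$. A bad agent runs the protocol on a private simulation of the MDP, but draws its list from $F'$.

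If all marked agents behaved in this way, the $m$ lists would be independent draws from the mixture. We can therefore couple the attacked run with the null run so that they share $\vartheta$ and all other randomness, and their lists agree except with probability $1/32+me^{-\ell}=3/64$.

If the lists agree and the null run has $\max_jX_j\le N$, the two runs coincide. This happens with probability at least $7/8$. Since $|\mathcal G|\ge m/2$ and $X_j\le K$,
$$\mathbb E\sum_{j\in\mathcal G}(K-X_j)\ge\frac78\cdot\frac{mK}2-\frac{mK}B\ge\frac{3mK}{16}.$$
Apply (13), and fix $\vartheta$ and $\mathcal B$ by averaging. ∎

### D.4 The Byzantine terms

**Part (a).** Let $G$ be the largest power of two not exceeding $\min\{UT,\sqrt{d_0}\}$. Then $G\ge\tau/96$ and $B\ge\max\{G,4\}$.

Consider the null run. By Lemma E.1 with $u=K/G$, every agent meets every context at most $3K/G$ times, except with probability $mGe^{-K/G}\le1/64$. Condition on trajectories with this property. The vector $\vartheta$ is still uniform.

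Fix an agent $j$. Let $Y_g$ be $G/(3K)$ times its number of pulls of the special arm of context $g$. The $Y_g$ are independent and lie in $[0,1]$, and their means sum to at most $G/(3B)\le1/3$. By Lemma E.1, $\sum_gY_g\le1+\ell$ except with probability $e^{-\ell}$.

After a union bound over agents, Lemma D.1 applies with $N=\lceil3K(1+\ell)/G\rceil$. It gives expected regret $\gtrsim\alpha mH\sqrt{\tau K}/\ell$.

**Part (b).** Take $G=1$. In the null run, let $W$ be the sum over episodes of the probability that the shared policy pulls the special arm. Then $\mathbb EW\le K/d_0$, so $W\le64K/d_0$ except with probability $1/64$. By Lemma E.1, applied conditionally on $\vartheta$, all agents have $X_j\le2W+\ell$ except with probability $1/64$.

Lemma D.1 therefore applies with $N=\lceil128K/d_0+\ell\rceil\lesssim K/d$. It gives expected regret $\gtrsim\alpha mH\sqrt{dK/\ell}$. ∎

## E Useful inequalities

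**Lemma E.1.** Let $Y_t\in[0,1]$ be an adapted sequence with conditional means $\bar Y_t$, and let $u>0$. Each of the following holds, simultaneously for all $k$, with probability at least $1-e^{-u}$:
$$\sum_{t\le k}Y_t\le2\sum_{t\le k}\bar Y_t+u,\qquad\qquad\sum_{t\le k}Y_t\ge\frac12\sum_{t\le k}\bar Y_t-u.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp\sum_t(Y_t-2\bar Y_t)$ and $\exp\sum_t(\bar Y_t/2-Y_t)$ are supermartingales. Apply Ville's inequality. ∎

**Lemma E.2 (Hellinger distance).**

(a) If $0\le f\le H$ and $\mathsf h=\mathsf h(P,Q)$, then
$$|Pf-Qf|\le H\mathsf h,\qquad Pf\le2Qf+2H\mathsf h^2,\qquad|\mathrm{sd}_P(f)-\mathrm{sd}_Q(f)|\le H\mathsf h.$$

(b) For joint laws $P,Q$ of $(X,Y)$, we have $\mathbb E_{X\sim P}\,\mathsf h^2(P_{Y|X},Q_{Y|X})\le4\mathsf h^2(P,Q)$.

(c) For the true model $P$ and any model $P'$, we have $\mathsf h^\pi(P,P')^2\le H\sum_xq^\pi(x)\mathsf h^2(P_x,P_x')$.

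(d) The empirical law $P_N$ of $N\le K$ independent samples from a law $P$ on $\{0,1\}\times\mathcal S$ satisfies $\mathsf h^2(P_N,P)\le2S\iota/N$, except with probability $e^{-\iota}$.

*Proof.* (a) Total variation distance is at most $\mathsf h$, which gives the first bound. For $u\ge0$, Minkowski's inequality gives $|\sqrt{Pu}-\sqrt{Qu}|\le\mathsf h\sqrt{\max u}$. Taking $u=f$ gives the second bound. Taking $u=(f-c)^2$ and minimizing over $c\in[0,H]$ gives the third.

(b) The left side equals $\mathsf h^2(P,P_XQ_{Y|X})$. By the triangle inequality and data processing, its square root is at most $\mathsf h(P,Q)+\mathsf h(Q_X,P_X)\le2\mathsf h(P,Q)$.

(c) For $h=0,\dots,H$, consider the hybrid model that uses $P$ through step $h$ and $P'$ afterwards. The squared distance between the trajectory laws of hybrids $h-1$ and $h$ is $\sum_{x\in\mathcal X_h}q^\pi(x)\mathsf h^2(P_x,P_x')$. Apply the triangle inequality and Cauchy–Schwarz.

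(d) The method of types (Cover and Thomas, 2006, Chapter 11) gives $\Pr(\mathrm{KL}(P_N\|P)>u)\le(N+1)^{2S}e^{-Nu}$. Take $u=2S\iota/N$, and use $\mathsf h^2\le\mathrm{KL}$ and $\iota\ge2\log(K+1)$. ∎
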